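\documentclass[conference,10pt]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\title{Age of Gossip with Multiple Views\\ of a Source and No Clocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When several nodes of a gossip network sample the same source, a node must decide which of two samples is fresher. The existing analysis of the version age of information (AoI) in such networks settles this with global time stamps or a shared version counter. We show that, asymptotically, neither is needed. We consider nodes that cannot read time, on an arbitrary directed network in which all nodes wake up to gossip at unit Poisson rate and the total sensing rate is fixed. For any fixed $\eta>0$, given only the number of nodes $n$ and a target $D$, we construct a protocol whose states and packets consist of one sample and $\mathrm{polylog}(nD)$ bits. Every node whose average version AoI with perfect time stamps is $v\le D$ attains $v+O(D^{2/3+\eta})$. Hence, the average version AoI of the worst node is preserved up to a factor $1+o(1)$, for every topology and every placement of the sensing nodes. The standard substitutes for a clock do not achieve this. Local version counters lose a factor of at least $3/2-o(1)$ on the fully connected network, and every protocol that keeps the sample with the largest fixed stamp loses a factor $\Omega(n)$ on a star network. If the total sensing rate may grow linearly in $n$, there is a network with a node at which every protocol without clocks loses a factor $\Omega(n^{1/6})$.
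\end{abstract}

\section{Introduction}
Suppose that a group of simple devices must track a changing quantity by passing readings to each other at random times. The age of information (AoI) of a device is the time since its current reading was taken \cite{kaul}. Since such devices may lack accurate clocks, Yates \cite{yates} measured their freshness by the \emph{version age}, the number of readings taken after the one that is held. With a single source node this indeed requires no clock: the source numbers its readings, and everyone keeps the largest number. The resulting age is well understood for fully connected networks \cite{yates}, rings \cite{buyukates}, and networks of bounded degree \cite{mm}.

Khojastepour, Mortaheb and Ulukus \cite{kmu} let many \emph{sensing nodes} sample the source, and found that splitting the sensing rate among them causes no loss in version AoI on ring and fully connected networks. Their model is also motivated by the absence of an accurate common clock. However, samples of different nodes carry no natural order, so the nodes in \cite{kmu} compare time stamps, and version numbers are drawn from a shared memory. Thus, distributed sensing has been shown to be free only when the network is given the global coordination that the single view made unnecessary.

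In this paper, we ask whether there is still no loss when this coordination is removed. Our nodes have no clock, not even a local one, and observe only the order of their own events. We assume, as is standard, that all nodes gossip at the same rate and that the total sensing rate is fixed. The network is otherwise arbitrary. We give a protocol, with one sample and a polylogarithmic header per packet, under which every node with ideal average version AoI $v_i\le D$ attains
\begin{align*}
\tilde v_i\le v_i+O(D^{2/3+\eta}).
\end{align*}
The protocol is told $n$ and $D$, but not the topology or the positions of the sensing nodes.

A natural first attempt is to let each sample count the wake-ups that it lives through, and to keep the smaller count. This meets two obstacles. First, a sample travels along exponentially many paths, and comparisons favor the paths on which its count happens to be slow. The surviving counts are therefore biased. Second, even small errors can accumulate, since a node may accept a slightly older sample many times in a row. We remove the bias by arranging that a count cannot influence its own route while it is being measured. We stop the accumulation by giving each sample a random head start, which separates a small group of nearly freshest samples from all their competitors.

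Ordering the updates of several writers by logical clocks goes back to Lamport \cite{lamport} and is common in replicated storage \cite{dvv}. It guarantees consistency with causality, rather than freshness. If nodes have accurate local timers, a packet can simply carry its elapsed time \cite{kusy}. In the AoI literature, clock drift has been studied on a single link \cite{drift}, and falsified time stamps have been studied in gossip networks \cite{stomp}. Phase clocks in population protocols extract a common notion of time from random interactions on complete or regular graphs \cite{aae,agr}, whereas our sensing nodes may never hear from each other. Among our tools, the description of age by paths is from \cite{mm}, and exponential head starts are due to Miller, Peng and Xu \cite{mpx}, who used them to decompose graphs. We also use the first moment bound familiar from heights of random trees \cite{devroye} and the indexing scheme of \cite{fenwick}.

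Section~\ref{sec:prelim} gives the model. Sections~\ref{sec:calls}--\ref{sec:timers} construct and analyze the protocol, and Section~\ref{sec:thm} states the resulting theorem. Sections~\ref{sec:ring}--\ref{sec:star} treat ring, line, fully connected and star networks, and contain the lower bounds.

\section{Preliminaries}\label{sec:prelim}
There are $n$ nodes. Node $i$ samples the source at the points of a Poisson point process PPP$(\lambda_{ii})$, where $\lambda_{ii}=0$ if $i$ is not a sensing node. The total sensing rate is $\Lambda=\sum_i\lambda_{ii}>0$. Every node \emph{wakes up} according to a PPP$(1)$, and may then send one packet. A packet of node $i$ instantly reaches node $j\ne i$ with probability $\lambda_{ij}$, and is lost with the remaining probability $1-\sum_{j\ne i}\lambda_{ij}\ge0$. All these processes and choices are independent. No symmetry or connectivity is assumed. Logarithms are natural.

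In a \emph{clock-free protocol}, each node is a randomized state machine that changes state only when it samples, wakes up, or receives a packet. It has no access to time and does not inspect the values of samples. At all times it designates one sample, which it has taken or received, as the one it holds. At time $0$ every node holds a placeholder, which we treat as a sample taken there at time $0$. Let $\tilde A_i(t)$ be the \emph{age} of the sample held by $i$, i.e., the time since it was taken. Let $\tilde X_i(t)$ be the number of samples taken in the network after it. The average version AoI of the protocol is
\begin{align*}
\tilde v_i=\limsup_{t\to\infty}\E[\tilde X_i(t)].
\end{align*}

The \emph{ideal} value $v_i$ is the corresponding limit in \cite{kmu}, where nodes transmit at every wake-up and always keep the truly fresher sample. Clearly $\tilde v_i\ge v_i$. To describe $v_i$, extend all PPPs to negative times. Let $A_i(t)$ be the age of the most recent sample from which a chain of transmissions leads to $i$ by time $t$. Its law does not depend on $t$, and we write $a_i=\E[A_i]$. In reversed time, $A_i$ is a stopping time, and the number of samples up to and including it is the version AoI plus one. Wald's identity gives
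\begin{align}\label{eq:wald}
v_i=\Lambda a_i-1.
\end{align}
By Markov's inequality, a window of duration $2a_i$ contains, with probability at least $1/2$, a sample that reaches $i$ within the window. Disjoint windows are independent, so
\begin{align}\label{eq:tail}
\P(A_i>2ka_i)\le 2^{-k},\qquad k=1,2,\ldots
\end{align}
The set of nodes reached by one sample grows at a rate at most its size, so its mean size after time $y$ is at most $e^y$. Integrating over the samples gives
\begin{align}\label{eq:growth}
\sum_i\P(A_i\le x)\le\Lambda e^x.
\end{align}

Next, let $N(x)$ count the points of a PPP$(\theta)$ in $[0,x]$. For $|h|\le1$, the process $\exp(h(N(x)-\theta x)-h^2\theta x)$ is a supermartingale. Hence, the supremum of its exponent exceeds $z$ with probability at most $e^{-z}$, and has mean at most $1$. Taking $h=\pm y/(2T)$, we get for $0<y\le2T$,
\begin{align}\label{eq:max}
\P\Big(\sup_{x\le T}|N(x)-\theta x|>\theta y\Big)\le 2e^{-\theta y^2/(4T)}.
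\end{align}
Now let $N(x)$ count the samples in $[t-x,t]$, and put $\mu=\Lambda\E[\tilde A_i(t)]$. The bound on the mean gives $|\E[N(\tilde A_i(t))]-\mu|\le h\mu+1/h$ for $0<h\le 1$. Moreover, $\tilde X_i(t)$ differs from $N(\tilde A_i(t))$ by at most one. With $h=(1+\mu)^{-1/2}$, every protocol therefore satisfies
\begin{align}\label{eq:convert}
\big|\E[\tilde X_i(t)]-\mu\big|\le1+2\sqrt{1+\mu}.
\end{align}
This allows us to work with ages rather than versions.

\section{Main Result}\label{sec:main}
Fix $\Lambda>0$ and $0<\eta<1/3$, and put $\gamma=\eta/3$. In Sections~\ref{sec:calls}--\ref{sec:thm}, implied constants depend only on $\Lambda$ and $\eta$. Let $D$ be an integer, sufficiently large in terms of $\Lambda$ and $\eta$, and set
\begin{gather*}
\epsilon=D^{-1/3},\qquad m=\lceil\log^2D\rceil,\\
H=mD,\qquad M=12H,\qquad W=300H.
\end{gather*}
Fix an integer $R$ with $R^\gamma\ge200$. Let $\ell$ be the largest integer with $W/R^\ell\ge D^{2/3+2\gamma}$, and set
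\begin{align*}
\delta=W/R^\ell=\Theta(D^{2/3+2\gamma}),\qquad\beta=10m\delta.
\end{align*}
We will estimate ages up to $W$ with an error of at most $2\delta$, and $\beta$ will be the mean head start.

Throughout, $t$ is sufficiently large in terms of $n$ and $D$. A probability is \emph{negligible} if it is $O(D^{-k})$ for every fixed $k$, uniformly over networks and over such $t$.

\subsection{Counting Calls}\label{sec:calls}
A node declares each wake-up to be a \emph{tick} with probability $\epsilon$, and a \emph{call} otherwise. It transmits only at calls. Ticks and calls are thus independent PPPs, of rates $\epsilon$ and $r=1-\epsilon\ge1/2$.

A \emph{path} $\pi$ moves forward in time and occupies one node at each instant. At every call of that node, it either stays or moves to the receiver. Its \emph{length} $|\pi|$ is the number of calls it meets, including those at which it stays. We first show that length measures time up to constant factors, on all paths at once.

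Consider the paths that start at a given node and time and have duration $x$. A path of length $k$ is specified by $k$ decisions to stay or move, where a move at a lost call counts as staying. For a fixed sequence of decisions, the calls that are met form a PPP$(r)$. Hence, for $z>0$,
\begin{align*}
\E\sum_\pi z^{|\pi|}\le\sum_{k\ge0}(2z)^ke^{-rx}\frac{(rx)^k}{k!}=e^{rx(2z-1)}.
\end{align*}
In particular,
\begin{align}\label{eq:moments}
\E\sum_\pi4^{-|\pi|}\le e^{-x/4},\qquad\E\sum_\pi2^{|\pi|}\le e^{3x}.
\end{align}
Define $Z(t)\ge0$ by
\begin{align*}
e^{Z(t)}=1+\sum_\pi\big(4^{-|\pi|}e^{x_\pi/8}+2^{|\pi|}e^{-4x_\pi}\big),
\end{align*}
where the sum is over all paths that start at a sample or a placeholder and end at time $t$, and $x_\pi$ is the duration of $\pi$. By \eqref{eq:moments}, the mean of the right side is at most $1+9\Lambda+2ne^{-t/8}$. Bounding each term by $e^{Z(t)}$ gives the following.

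\begin{proposition}\label{prop:rough}
We have $\E[e^{Z(t)}]\le2+9\Lambda$. Every path $\pi$ that starts at a sample taken at time $t-x$ and ends at time $t$ satisfies
\begin{align}\label{eq:rough}
x\le12\big(|\pi|+Z(t)\big),\qquad|\pi|\le6\big(x+Z(t)\big).
\end{align}
\end{proposition}

\subsection{Choosing Between Two Samples}\label{sec:choose}
Every node holds one \emph{copy} of a sample. The copy has three attributes.
\begin{itemize}
\item A \emph{counter} $b$, which is $0$ when the sample is taken.
\item A \emph{head start} $\zeta=\min(\lfloor\xi\rfloor,\lceil m\beta\rceil)$. Here $\xi$ is exponential with mean $\beta$, drawn independently when the sample is taken.
\item An \emph{estimate} $\hat a$ of the age of the sample, supplied by an estimator from Section~\ref{sec:tables} or \ref{sec:timers}.
\end{itemize}
At a call, the node increases $b$ by one unless $b=2M+1$, and then sends a duplicate of its copy. When it takes a sample or receives a copy, it compares the new copy with the held one:
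\begin{itemize}
\item If both have $b\le M$, it keeps the one with smaller $\hat a-\zeta$.
\item Otherwise, it keeps the one with smaller $b$.
\end{itemize}
Ties are resolved in favor of the held copy.

The \emph{history} of a copy is the path along which it and its ancestors have traveled from the sample. The counter is the length of the history, capped at $2M+1$.

We call an estimator \emph{accurate} if it has the following property. Let $\pi$ be a path within $[t-W,t]$ with $|\pi|\le M$, chosen as a function of the sampling processes, the calls with their receivers, and the variables $\xi$. Then, except with negligible probability, in every comparison made on $\pi$, each copy of a sample taken in $[t-W,t]$ has an estimate within $2\delta$ of its current age.

Assume that the estimator is accurate, and fix a node $i$ with $v_i\le D$. Let $A'$ be the age at time $t$ of the most recent sample from which a path leads to $i$ at time $t$. If we also discarded each sample with probability $\epsilon$, we would obtain the original network slowed down by the factor $1-\epsilon$. Hence,
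\begin{align}\label{eq:thin}
\E[A']\le a_i/(1-\epsilon)=a_i+O(D^{2/3}).
\end{align}
By \eqref{eq:tail}, applied to the network of calls, $\P(A'>H/2)$ is negligible. We compare $\tilde A_i(t)$ with $A'$ in three steps.

\emph{Step 1: a crude bound.} After a comparison, $\max(b,M)$ is the smaller of its values for the two copies. Therefore, if a path $\pi$ starts at a sample taken after time $0$, the copy held at its end has $b\le M+|\pi|$.

Say that the window $(t-kH,t-(k-1)H]$ \emph{succeeds} if a path of length at most $M$ leads from a sample in the window to node $i$ at the end of the window. These events are independent and equally likely. The first window succeeds when $A'<H$ and $Z(t)\le H$, so their probability is at least $1/2$. Let $K$ be the first successful $k$. Then node $i$ has $b\le2M$ at some time in $[t-KH,t]$: at the end of that window, or at time $0$ if the window starts before $0$.

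A copy with $b=2M+1$ never replaces another copy. So the copy held at time $t$ has a history of length at most $2M+Y_K$, where $Y_k$ is the number of calls of $i$ in $[t-kH,t]$. By the Cauchy--Schwarz inequality,
\begin{align*}
\E[Y_K^2]\le\sum_{k\ge1}\big(\E[Y_k^4]\,2^{1-k}\big)^{1/2}=O(H^2).
\end{align*}
Proposition~\ref{prop:rough} now yields
\begin{align}\label{eq:crude}
\E[\tilde A_i(t)^2]=O(H^2).
\end{align}

\emph{Step 2: a leading group.} Let $\mathcal P$ be the set of samples taken in $[t-W,t]$ from which a path leads to $i$ at time $t$. For $s\in\mathcal P$, let $x_s$ be its age at time $t$, and define its \emph{score} $y_s=\xi_s-x_s$. Sort the scores as $y_{(1)}>y_{(2)}>\cdots$, and append $-\infty$ to the list.

Condition on the sampling processes and the calls, and suppose that $\mathcal P\ne\emptyset$. We claim that, with probability at least $1-2^{-m}$,
\begin{align}\label{eq:gap}
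y_{(k)}-y_{(k+1)}>5\delta\quad\text{for some }k\le\min(m,|\mathcal P|).
\end{align}
This is trivial if $|\mathcal P|\le m$. Otherwise, condition also on which $m$ samples have the largest scores, and on the scores of all the others. The $m$ leading scores are then independent, each conditioned to exceed $y_{(m+1)}$. By memorylessness, each exceeds it by at most $5m\delta$ with probability at most $5m\delta/\beta=1/2$. If \eqref{eq:gap} fails, all $m$ of them do so. This proves the claim.

Thus, outside an event of negligible probability, $A'\le H/2$, $Z(t)\le H$, \eqref{eq:gap} holds, and $\xi_s\le m\beta$ for all $s\in\mathcal P$. The last condition fails with probability at most $\Lambda We^{-m}$. Let $k$ be the smallest index in \eqref{eq:gap}, and let $\mathcal G$ consist of the $k$ samples with the largest scores. Since $y_{(1)}\ge-A'$, every $s\in\mathcal G$ has $y_s\ge-A'-5m\delta$. Consequently,
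\begin{align}\label{eq:group}
x_s\le A'+2m\beta\le H,\qquad s\in\mathcal G.
\end{align}
By \eqref{eq:rough}, every path from a sample of $\mathcal G$ has length at most $M$ up to time $t$. In particular, all copies of these samples have $b\le M$ up to time $t$.

\emph{Step 3: the leading group gets through.} By a fixed rule, choose a path $\pi$ from the sample with the largest score to node $i$ at time $t$. Then $|\pi|\le M$, and we may assume that the estimates on $\pi$ are as in the definition of accuracy.

Consider a comparison on $\pi$ between a copy of $s\in\mathcal G$ and a copy of $s'\notin\mathcal G$. If the latter has $b>M$, it loses. Otherwise, its history followed by the rest of $\pi$ is a path of length at most $2M$ to $i$ at time $t$. By \eqref{eq:rough}, the age of $s'$ at time $t$ is at most $12(2M+H)=W$, so $s'\in\mathcal P$. Hence, $y_s-y_{s'}>5\delta$. The difference between two ages does not change with time, and estimation and rounding alter the difference of scores by at most $4\delta+1\le5\delta$. So the copy of $s'$ loses again.

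By induction along $\pi$, the node occupied by $\pi$ always holds a sample of $\mathcal G$. By \eqref{eq:group}, $\tilde A_i(t)\le A'+2m\beta$ except with negligible probability. The exceptional event contributes $O(1)$ to the mean, by \eqref{eq:crude} and the Cauchy--Schwarz inequality. Since $m\beta=O(D^{2/3+2\gamma}\log^4D)$, \eqref{eq:thin} gives $\E[\tilde A_i(t)]\le a_i+O(D^{2/3+\eta})$. With \eqref{eq:wald} and \eqref{eq:convert}, we have proved the following.

\begin{proposition}\label{prop:choose}
With an accurate estimator, every node with $v_i\le D$ has $\tilde v_i\le v_i+O(D^{2/3+\eta})$.
\end{proposition}

\subsection{Estimating Ages with Tables}\label{sec:tables}
Our first estimator circulates a count for every recent sample, whether or not that sample wins its comparisons. Each sample receives a uniformly random $m$-bit \emph{name}, which its copies carry. Each node has a table with room for $mH$ entries of the form $(\text{name},b',c)$. Put $M'=6(W+H)$.
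\begin{itemize}
\item At a tick, every $c$ is increased by one, up to the cap $W$.
\item At a call, every $b'$ is increased by one, entries with $b'>M'$ are deleted, and the table is sent with the copy.
\item A received entry, or the entry $(\text{name},0,0)$ of a new sample, is inserted if its name is absent and there is room. Received entries are processed in order of name.
\end{itemize}
A comparison is made after the table has been updated. It uses $\hat a=c/\epsilon$ from the local entry with the name of the copy, and $\hat a=\infty$ if there is none.

Entries have histories, just as copies do. Which entries exist, and what their histories are, depends only on the sampling processes, the calls and the names. It does not depend on the ticks.

Let $W'=W+12(M'+H)=O(H)$. Except with negligible probability, $Z(t)\le H$, $Z(t-W)\le H$, and the samples taken in $[t-W',t]$ number at most $mH$ and have distinct names. Suppose that this is so. By \eqref{eq:rough} at time $t-W$, every entry present during $[t-W,t]$ belongs to one of these samples. Hence, no entry is refused for lack of room in this period. By \eqref{eq:rough} at time $t$, no entry of a sample taken in $[t-W,t]$ is deleted by time $t$. It follows that every copy of such a sample is accompanied by its entry, and that a node keeps the first such entry it obtains.

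A path $\pi$ with $|\pi|\le M$ visits at most $M+1$ nodes, so its comparisons involve at most $(M+1)mH$ entries of such samples. Condition on the sampling processes, the calls, the names and the variables $\xi$. This fixes $\pi$ and the histories of these entries, and the ticks met along each history form a PPP$(\epsilon)$. By \eqref{eq:max}, the value $c/\epsilon$ of a given entry stays within $\delta$ of the age, and the cap is not reached, except with probability
\begin{align*}
2e^{-\epsilon\delta^2/(4W)}=e^{-\Omega(D^{4\gamma}/m)}.
\end{align*}
A union bound over the entries completes the argument. Each entry takes $O(m)$ bits, so we obtain the following.

\begin{proposition}\label{prop:table}
The table estimator is accurate for every $n$, and uses $O(D\log^6D)$ bits.
\end{proposition}

\subsection{Estimating Ages with Timers}\label{sec:timers}
Tables are short only when $D$ is small. We now assume that $\log n\le D^\gamma$, and store the whole estimator inside the copy. It consists of timers whose progress is hidden from the comparisons until they fire. Each timer ends with a delay that is measured in calls. This delay lets all copies finish counting ticks before any of them fires.

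Let $J=R^\ell$, so that $J\delta=W$, and write the integers $0\le j<J$ in base $R$. Let $\nu(j)$ be the number of nonzero digits of $j$. For $j>0$, the \emph{parent} $p(j)$ is obtained by setting the lowest nonzero digit to zero, and the \emph{label} of $j$ is $g(j)=j-p(j)$. There are $(R-1)\ell$ possible labels. A node gives each tick a uniformly random label, so the ticks with a given label have rate $\theta=\epsilon/((R-1)\ell)$. Define
\begin{gather*}
\sigma=D^{2/3+\gamma},\qquad w_j=200^{\nu(j)}\sigma,\\
u_j=2w_{p(j)}=w_j/100,\qquad B_j=\lceil12u_j\rceil,
\end{gather*}
where $u_j$ and $B_j$ are defined for $j>0$. For large $D$, we have $\theta\sigma\ge2$ and $J\le D^{1/3}$, and therefore
\begin{align}\label{eq:width}
w_j\le200^\ell\sigma\le J^\gamma\sigma\le D^{2/3+4\gamma/3}\le\delta/2.
\end{align}

Timer $0$ fires when the sample is taken. Once started, timer $j>0$ runs through two phases at the nodes holding the copy:
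\begin{enumerate}
\item It waits for $\lceil\theta g(j)\delta\rceil$ ticks with label $g(j)$.
\item It then waits for $B_j$ calls, and fires.
\end{enumerate}
When timer $j$ fires, the copy sets $\hat a=j\delta$, cancels its running timers of smaller index, and starts the timers whose parent is $j$. Simultaneous firings are handled in increasing order. At a call, the timers are updated first and are then duplicated with the copy.

If $j$ fired last, every running timer $j'$ has $p(j')\le j<j'$. If its label is $cR^k$ with $0<c<R$, then $p(j')$ is a multiple of $R^{k+1}$ in $(j-cR^k,j]$, which determines $j'$. So the running timers of a copy have distinct labels, and they occupy $O(\log^2D)$ bits in total.

This also shows that, at any moment, a node uses each label for at most one pair $(s,j)$ of a sample and a timer. The transition rates of the system, and hence its law, are therefore unchanged if every pair $(s,j)$ has its own independent PPP$(\theta)$ of ticks at every node. We analyze the system in this form.

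Condition on the sampling processes. Fix a sample $s$ taken in $[t-W,t]$ and an index $j>0$, and measure time from the moment $s$ is taken. Consider three properties.
\begin{itemize}
\item[(a)] Within $[0,W]$, and up to the first firing of timer $j$ in any copy of $s$, every stretch of duration $y$ in the history of a copy of $s$ meets between $\theta(y-\sigma/2)$ and $\theta(y+\sigma/2)$ ticks of $(s,j)$.
\item[(b)] Every path meets fewer than $B_j$ calls during $[j\delta-u_j,j\delta+u_j]$.
\item[(c)] Every path spanning $[j\delta+u_j,j\delta+w_j]$ meets at least $B_j$ calls during this interval.
\end{itemize}

For (a), consider the modified system, driven by the same randomness, in which timer $j$ never fires in copies of $s$. It agrees with the true system up to the first such firing. In the modified system, the ticks of $(s,j)$ affect only the hidden progress of that timer. They are therefore independent of all histories, and form a PPP$(\theta)$ along each history. A call creates at most one copy, so on average at most $1+nW$ copies of $s$ are created by time $W$. Apply \eqref{eq:max} with $y=\sigma/4$ and $T=W$ to each of their histories. We find that (a) fails with probability at most
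\begin{align*}
2(1+nW)e^{-\theta\sigma^2/(64W)}\le n\,e^{-\Omega(D^{2\gamma}/\log^3D)}.
\end{align*}
By \eqref{eq:moments} and a union bound over the starting node, (b) and (c) fail with probabilities at most
\begin{align*}
n\,2^{-B_j}e^{6u_j}\le ne^{-\sigma}\quad\text{and}\quad n\,4^{B_j}e^{-99u_j/4}\le ne^{-\sigma}.
\end{align*}
On average there are at most $\Lambda WJ$ pairs $(s,j)$, and $\log n\le D^\gamma$. Hence, except with negligible probability, (a)--(c) hold for all pairs. We show that all timers are then punctual.

\emph{No copy of $s$ fires timer $j>0$ by time $j\delta+u_j$.} By induction on $j$, no copy starts timer $j$ before $p(j)\delta$. Consider the first copy that fires it. By (a), its first phase lasted at least $g(j)\delta-\sigma/2$, and so ended after $j\delta-u_j$. By (b), its second phase ended after $j\delta+u_j$.

\emph{Every copy of $s$ existing at time $j\delta+w_j$ has fired timer $j$ in its history.} This holds for $j=0$. For $j>0$, by induction, the copy started timer $j$ by time $p(j)\delta+w_{p(j)}$. By the previous paragraph, no timer of larger index fires before $(j+1)\delta$, so timer $j$ is not cancelled by time $j\delta+w_j$. Also by the previous paragraph, (a) applies up to time $j\delta+u_j$. At that time, the timer has run for at least
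\begin{align*}
g(j)\delta+u_j-w_{p(j)}\ge g(j)\delta+\sigma.
\end{align*}
It has thus met at least $\theta g(j)\delta+1$ ticks, and its first phase is over. By (c), it fires by time $j\delta+w_j$.

Together with \eqref{eq:width}, these statements show that every copy of $s$ of age $x\le W$ has $x-3\delta/2\le\hat a\le x$. This holds everywhere in the network, and in particular on any path.

\begin{proposition}\label{prop:timer}
If $\log n\le D^\gamma$, the timer estimator is accurate and uses $O(\log^2D)$ bits.
\end{proposition}

\subsection{Average AoI Without Clocks}\label{sec:thm}
We use timers if $\log n\le D^\gamma$, and tables otherwise. In the second case $D<(\log n)^{3/\eta}$, so the tables are short. The counter and the head start add $O(\log D)$ bits. If $D$ is too small for the above analysis, we replace it by a sufficiently large constant. Propositions~\ref{prop:choose}--\ref{prop:timer} now give our main result.

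\begin{thm}\label{thm:main}
Fix $\Lambda>0$ and $0<\eta<1/3$. For all integers $n,D\ge2$, there is a clock-free protocol, depending only on $n$, $D$, $\Lambda$ and $\eta$, with the following properties.
\begin{enumerate}
\item On every network with $n$ nodes, unit wake-up rates and total sensing rate $\Lambda$, every node with $v_i\le D$ has
\begin{align*}
v_i\le\tilde v_i\le v_i+O(D^{2/3+\eta}).
\end{align*}
\item Every state and every packet consists of one sample and $O(\log^2D+(\log n)^{4/\eta})$ bits. More precisely, the number of bits is $O(\log^2D)$ if $\log n\le D^{\eta/3}$, and $O(D\log^6D)$ otherwise.
\end{enumerate}
The implied constants depend only on $\Lambda$ and $\eta$.
\end{thm}

We add three remarks. First, integrating \eqref{eq:growth} over $0\le x\le\log n$ gives $\max_ia_i\ge\log n-\Lambda$. Consider any sequence of networks with $n\to\infty$, fixed $\Lambda$ and finite ideal ages. Choosing $D=\lceil\max_iv_i\rceil$ yields
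\begin{align*}
\max_i\tilde v_i=(1+o(1))\max_iv_i.
\end{align*}

Second, the error term is governed by $D$, so it may exceed $v_i$ at a node that is much fresher than the target. To serve such nodes too, one can run independent instances for the targets $2,4,8,\ldots,2^{\lceil\log_2D\rceil}$, at the price of one sample and one header per instance. A node that knows $v_i$ within a factor of two reads the appropriate instance, and loses only $O((1+v_i)^{2/3+\eta})$.

Third, the guarantee concerns freshness and not order. The protocol may replace a sample by an older one.

\subsection{Ring and Line Networks}\label{sec:ring}
Let $\Lambda=1$, and let $\lambda_{ij}=1/2$ for adjacent nodes. On a ring where all nodes sense at the same rate, $v_i=\Theta(\sqrt n)$ by \eqref{eq:wald} and \cite[Example~4]{mm}. Now consider a ring or a line with $q$ sensing nodes of equal rate and at most $d$ consecutive non-sensing nodes. Following the links back to a nearest sensing node gives $a_i\le2d+q$. This is the $O(d+q)$ bound of \cite{kmu}, and it is $O(\sqrt n)$ when $d,q=O(\sqrt n)$.

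In both settings, Theorem~\ref{thm:main} with $D=\Theta(\sqrt n)$ gives
\begin{align*}
\tilde v_i\le v_i+O(n^{1/3+\eta})
\end{align*}
at every node, with headers of $O(\log^2n)$ bits.

\subsection{Fully Connected Network}\label{sec:full}
Let $\lambda_{ij}=1/n$ for all $i$ and $j$, including $i=j$. By \cite{kmu},
\begin{align*}
v_i=\sum_{k=1}^{n-1}\frac{n-k}{nk}=\log n+O(1).
\end{align*}
Theorem~\ref{thm:main} attains $(1+o(1))\log n$ with headers of $(\log n)^{1+o(1)}$ bits.

We compare this with the most direct replacement for the shared memory, \emph{local version counters} in the manner of \cite{lamport}. Each node has a version number, initially $0$. When it samples, it keeps the new sample and adds one to its number. It adopts a received sample, together with its number, exactly when that number is strictly larger than its own.

Let $T_k$ be the first time at which some node has number $k\ge1$. The set of nodes with number at least $k$ has size one at time $T_k$, and grows at a rate at most its size plus one. Its mean size at time $T_k+x$ is thus at most $2e^x$. The number $k+1$ first appears when one of these nodes samples. So, given the past up to $T_k$,
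\begin{align*}
\P(T_{k+1}-T_k\le x)\le2e^x/n.
\end{align*}
The increments therefore dominate i.i.d.\ variables with mean at least $\log n-2$. Put $\rho=1/(\log n-2)$. Every change of the sample at node $i$ raises its number. By the elementary renewal theorem, node $i$ holds on average at most $\rho t+o(t)$ different samples during $[0,t]$.

Let $x_0=\log n-\log\log n$. By \eqref{eq:growth} and symmetry, $\P(\tilde A_i(t)\le x_0)\le1/\log n$ for $t>x_0$. Each sample has its age in $(x_0,x_0+y]$ for only $y$ units of time. Hence, in the long run, the expected fraction of time with $\tilde A_i>x_0+y$ is at least $1-1/\log n-\rho y$. Integrating these bounds gives
\begin{align*}
\limsup_{t\to\infty}\E[\tilde A_i(t)]\ge(1-o(1))\Big(x_0+\frac1{2\rho}\Big).
\end{align*}
By \eqref{eq:convert}, we obtain the following.

\begin{proposition}
On this fully connected network, local version counters have $\tilde v_i\ge(3/2-o(1))v_i$ as $n\to\infty$.
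\end{proposition}

\subsection{Star Network}\label{sec:star}
Let nodes $1,\ldots,q$ be sensing nodes whose only link leads to a hub $n=q+1$. The hub does not sense and has no outgoing links. We use this network, for large $q$, to prove two lower bounds.

First, let $\lambda_{jj}=1/q$ and $\lambda_{jn}=1/q^2$, so that $\Lambda=1$. Then $a_j=q$ for $j\le q$. Going back to the last reception at the hub, and then to the last sample of its sender, gives $a_n\le2q$.

A \emph{stamp protocol} is a clock-free protocol with one sample per packet, in which each sample gets a fixed real stamp when it is taken, and a node adopts a received sample exactly when its stamp is strictly larger than that of the held one. The stamps may be computed with unlimited memory and full knowledge of the network. We show that the hub eventually follows only one sensing node at a time.

The events of a sensing node form a PPP$(1+1/q)$ with i.i.d.\ types: sample, wake-up that reaches the hub, and wake-up that is lost. Condition on these types and on the random choices of the nodes, but not on the event times. This determines the largest stamp $S_j(k)$ delivered by node $j$ in its first $k$ events, taken as $-\infty$ if there is none. It is nondecreasing in $k$.

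Fix $x$, an integer $h$, and two sensing nodes $j\ne j'$. Suppose that they have had $k$ and $k'$ events by time $t-x$, and have at most $h$ events each in $(t-x,t]$. If the hub adopts samples from both in this window, then
\begin{align}\label{eq:stairs}
S_j(k+h)>S_{j'}(k')\quad\text{and}\quad S_{j'}(k'+h)>S_j(k).
\end{align}
The pairs $(k,k')$ and $(k+y,k'-y)$ cannot both satisfy \eqref{eq:stairs} if $y\ge h$, since this would give
\begin{align*}
S_j(k+h)>S_{j'}(k')\ge S_{j'}(k'-y+h)>S_j(k+y).
\end{align*}
So at most $h$ pairs with a given sum satisfy \eqref{eq:stairs}. Given the sum, $k$ is binomial with parameter $1/2$. Hence, the probability of \eqref{eq:stairs} tends to $0$ as $t\to\infty$. Since $h$ is arbitrary, so does the probability that the hub adopts from two different nodes in $(t-x,t]$.

Take $x=q^4$. The number of wake-ups of a sensing node that reach the hub in the window has mean and variance $q^2$. The maximum over the $q$ nodes therefore has mean at most $q^2+q^{3/2}$. Up to a term vanishing as $t\to\infty$, this bounds the mean number of adoptions. Split the window into $2q^2$ parts of duration $q^2/2$. In one of them, the mean number of adoptions is at most $2/3$. With probability at least $1/3$ that part contains no adoption, so $\E[\tilde A_n]\ge q^2/6$ at its end. By \eqref{eq:convert}, we obtain the following.

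\begin{proposition}
On the star with $\lambda_{jj}=1/q$ and $\lambda_{jn}=1/q^2$, all nodes have $v_i\le2q$, but every stamp protocol has $\tilde v_n=\Omega(q^2)$.
\end{proposition}

On the same network, Theorem~\ref{thm:main} attains at most $2q+o(q)$ at every node.

Second, let $\lambda_{jj}=\lambda_{jn}=1$, so that $\Lambda=q$ is no longer fixed. Here $\P(A_n>x)=((1+x)e^{-x})^q$. Hence, $a_n=\Theta(q^{-1/2})$ and $v_n=\Theta(\sqrt q)$.

Consider any clock-free protocol. The wake-ups of a sensing node divide the time after $0$ into \emph{gaps}. Condition on all wake-up times, the random choices of the nodes, and the number of samples in each gap. This determines the order of events at every node, and hence which sample the hub holds at time $t$. Unless it is a placeholder, this sample lies in a gap that has ended. The $k$ samples in a gap of duration $g$ are still independent uniform points of the gap.

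It follows that $\tilde A_n(t)\le x$ has conditional probability at most $1/2$, unless some gap ending in $[t-x,t]$ has $g<2kx$. Up to a term vanishing as $t\to\infty$, the mean number of such gaps is, for small $x$, at most
\begin{align*}
qx\sum_{k\ge1}\int_0^{2kx}e^{-2g}\frac{g^k}{k!}\,dg\le qx\sum_{k\ge1}(2ex)^{k+1}=O(qx^3).
\end{align*}
Take $x=cq^{-1/3}$ with a small constant $c>0$. Then $\P(\tilde A_n(t)>x)\ge1/4$, so $\Lambda\E[\tilde A_n(t)]\ge cq^{2/3}/4$. By \eqref{eq:convert}, the assumption on $\Lambda$ in Theorem~\ref{thm:main} cannot simply be dropped.

\begin{proposition}
On the star with $\lambda_{jj}=\lambda_{jn}=1$, we have $v_n=\Theta(q^{1/2})$, but every clock-free protocol has $\tilde v_n=\Omega(q^{2/3})$, even with unlimited memory and packet size.
\end{proposition}

\section{Conclusion}
With a common wake-up rate and a fixed total sensing rate, distributed sensing needs neither clocks nor a shared version counter. Given the network size and the target age, one sample and a polylogarithmic header preserve the average version AoI of the worst node up to a factor $1+o(1)$ on every network. Fixed stamps cannot do so. We do not know whether the exponent $2/3$ in the error term is optimal.

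\end{document}
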